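\documentclass[10pt,leqno]{article}
\usepackage[textwidth=5.6in,textheight=8.6in,hcentering]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\lVert #1\rVert_F}
\newcommand{\nn}[1]{\lVert #1\rVert_*}
\newcommand{\no}[1]{\lVert #1\rVert_2}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\msign}{\operatorname{msign}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
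\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\Otop}{\Omega_{\mathrm{top}}}
\newcommand{\Olow}{\Omega_{\mathrm{low}}}

\title{Sharp Smoothing Bias and Direction Recovery\\
for the Nuclear Norm on Affine Matrix Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast spectral smoothing with scale $\delta$ recovers an
optimal direction for nuclear norm minimization over a $k$-dimensional affine
space of real matrices. For $k=1$ and a unique boundary minimum, Wang, Zhang,
and Xu found the error exponents $1/3$ and $2/3$ for pseudo-Huber smoothing
and $1$ for Huber smoothing. We allow every $k$ and assume nothing about the
minimum. Put $N=2^{k+1}-1$. Facial reduction of the spectral ball attaches at
most $k$ curvatures to the data. If there are $k$ of them and all are
positive, the pseudo-Huber direction is a convergent power series in
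$\delta^{1/N}$. Its error then has exact order $\delta^{1/N}$ or
$\delta^{2/N}$, according as an explicit matrix is nonzero or zero. For all
other data the error is $O(\delta^{1/(N-2)})$, and this order is attained.
Over $n\times n$ data with any number of constraints, the sharp exponent is
$2/(2^n-1)$. The sharp worst-case exponent of Huber smoothing is $1/(N-2)$,
and for every $k\ge2$ it can converge more slowly than pseudo-Huber smoothing.
\end{abstract}

{\small
\noindent\textbf{Key words.} nuclear norm minimization, spectral smoothing,
smoothing bias, direction recovery, facial reduction, singular value
perturbation

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15A60, 90C22, 90C25,
90C31\par}

\section{Introduction}\label{sec:intro}
Each additional linear constraint can roughly halve the exponent with which a
smoothed nuclear norm recovers its optimal direction. We identify the data
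for which this happens and compute the resulting rates.

\paragraph{The direction problem with several constraints.}
Let $\cL\subset\R^{m\times n}$ be a subspace of dimension $k\ge1$, spanned by
the constraint normals, and let $G\in\R^{m\times n}$. We exclude the case
$G\in\cL$, in which every smoothed direction is zero. Write
$\ip{A}{A'}=\tr(A^TA')$ and $q=\min(m,n)$. The singular values of $A$ are
$\sigma_1(A)\ge\dots\ge\sigma_q(A)$, and its Frobenius, operator, and nuclear
norms are $\nf A$, $\no A$, and $\nn A$. By norm duality,
\begin{equation}\label{eq:duality}
 \max_{\Phi\in\cB}\ip{G}{\Phi}=\min_{A\in G+\cL}\nn{A},
 \qquad \cB=\{\Phi\in\cL^\perp:\no{\Phi}\le1\}.
\end{equation}
The maximizers are the \emph{optimal directions}; their set is $\cF$.
For $k=1$ this is the subproblem of the spectral sphere optimizer~\cite{xie}.
For larger $k$ it describes spectral steepest descent under several tangency
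conditions. It also describes the dual certificates in low-rank
recovery~\cite{recht}, with $\cL$ the kernel of the measurement map.

\paragraph{Smoothing on a line.}
Spectral smoothing minimizes a differentiable approximation of the nuclear
norm over $G+\cL$ and returns its gradient at the minimizer. The gradient
maps a singular value $\sigma$ to $\sigma/\sqrt{\sigma^2+\delta^2}$ for
pseudo-Huber smoothing and to $\min(\sigma/\delta,1)$ for Huber smoothing.
As $\delta\downarrow0$, it converges to an optimal direction, the
\emph{center}. The \emph{bias} is its Frobenius distance from the center.

Wang, Zhang, and Xu~\cite{wzx} computed the bias under three hypotheses:
$k=1$, the minimizer is unique, and exactly one of the two one-sided
derivatives vanishes there. Their main result~\cite[Theorem~4.1]{wzx} states
that the pseudo-Huber bias has exact order $\delta^{1/3}$ or $\delta^{2/3}$,
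depending on a residual matrix. They also show that the Huber bias has order
$\delta$~\cite[Theorem~6.3]{wzx}. We remove all three hypotheses.

\paragraph{Why further constraints slow recovery.}
At a boundary minimum, the constraint confines the optimal directions to a
smaller face of the spectral ball than the objective alone does. A second
constraint can be in boundary position relative to that smaller face, and so
on. Consider the affine plane
\begin{equation}\label{eq:plane}
 G+y_1X_1+y_2X_2=
 \begin{pmatrix}
 1-y_1&0&0&y_1\\ 0&y_1-y_2&0&y_2\\ 0&0&y_2&0\\ y_1&y_2&0&0
 \end{pmatrix}.
\end{equation}
The pseudo-Huber multipliers tend to zero at the rates $\delta^{4/7}$ and
$\delta^{6/7}$, while the bias is asymptotic to $\frac34\delta^{1/7}$
(Example~\ref{ex:two}). We call data \emph{regular} when all $k$ constraints
are nested in this way and each level has positive curvature;
Section~\ref{sec:structure} gives the definition. For $k=1$, the regular data
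are exactly those treated in~\cite[Theorem~4.1]{wzx}.

\paragraph{Contributions.}
Throughout, $N=2^{k+1}-1$. The bias exponents are as follows.
\begin{center}
\begin{tabular}{llcccl}
\toprule
Smoothing & Data & $k=1$ & $k=2$ & every $k$ & Meaning\\
\midrule
Pseudo-Huber & regular, $D\ne0$ & $1/3$ \cite{wzx} & $1/7$ & $1/N$ & exact order\\
Pseudo-Huber & regular, $D=0$ & $2/3$ \cite{wzx} & $2/7$ & $2/N$ & exact order\\
Pseudo-Huber & all other & $1$ & $1/5$ & $1/(N-2)$ & sharp bound\\
Huber & regular & $1$ \cite{wzx} & $1/3$ & $1/(2^k-1)$ & exact order\\
Huber & all & $1$ & $1/5$ & $1/(N-2)$ & sharp bound\\
\bottomrule
\end{tabular}
\end{center}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Sections~\ref{sec:structure}--\ref{sec:ph} prove the pseudo-Huber
classification. They give the matrix $D$, the coefficient of $\delta^{1/N}$
in closed form, and a finer bound in terms of the number of nested levels.
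\item Section~\ref{sec:sharp} shows that each bound is attained and finds the
worst case over all $n\times n$ data. Rank-one normals realize it.
\item Section~\ref{sec:huber} proves the two Huber statements and extends
extrapolation to regular data with $k$ constraints.
\end{enumerate}

\paragraph{Relation to existing analysis.}
The boundary condition, the curvature and residual block of a single level,
and the combination of an orthogonal normal form with the analytic implicit
function theorem come from~\cite{wzx}. Nesting the boundary condition is
facial reduction in the sense of Borwein and Wolkowicz~\cite{borwein}.
The loss of one square root per step is Sturm's argument~\cite{sturm}, which
also underlies the rates for alternating projections in~\cite{dlw} and the
eigenvalue estimates along central paths in~\cite{sww}. Pataki and
Touzov~\cite{pataki} show that facial reduction sequences force hierarchies
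of variables like that in Khachiyan's example, and that the position of the
off-diagonal couplings controls their steepness. Our multipliers form such a
hierarchy, and our examples adapt the patterns in~\cite{pataki,sturm}.
For semidefinite central paths, semialgebraic methods give fractional-power
expansions and bounds on their exponents~\cite{basu,mst}.

Friedlander and Tseng~\cite{friedlander} use growth conditions to bound the
distance from a regularized solution to the optimal \emph{set}. The bias also
includes motion along that set, which strong convexity alone controls only at
the cost of a further square root. We show that pseudo-Huber smoothing incurs
none of this loss, whereas Huber smoothing can incur most of it. The
exponents in the table then follow from a dichotomy: a vanishing curvature
improves Sturm's estimate, and positive curvatures permit an exact expansion.
The appendices contain the normal form construction and the degenerate
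examples.

\section{Optimal directions and the smoothing target}\label{sec:geometry}
We first locate the smallest face of the spectral ball that contains $\cF$,
and then place the centers in it. The data are fixed throughout. We write
$a\lesssim b$ if $a\le Cb$ with $C$ depending only on the data and on the
chain chosen below, and $a\asymp b$ if also $b\lesssim a$. Estimates
involving $\delta$ hold for all small $\delta>0$.

\subsection{Chains of boundary conditions}
If $C=U\Sigma V^T$ is a compact singular value decomposition, put
$\msign C=UV^T$. The maximum of $\ip{C}{\cdot}$ on the spectral unit ball is
$\nn C$. It is attained exactly at the matrices $\msign C+W$ with $U^TW=0$,
$WV=0$, and $\no W\le1$~\cite{watson}.

Let $X_0$ be any minimizer in \eqref{eq:duality}, and let
$X_1,\dots,X_d\in\cL$. Starting from $E_{-1}=0$ and $\cP_{-1}=\id$, define
\[
 C_j=\cP_{j-1}X_j,\qquad E_j=E_{j-1}+\msign C_j,\qquad
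 \cP_jA=(I-E_jE_j^T)A(I-E_j^TE_j).
\]
Each $E_j$ is a partial isometry and determines the face
\[
 F_j=\{E_j+W: W=\cP_jW,\ \no W\le1\}.
\]
We call $X_0,\dots,X_d$ a \emph{chain of length $d$} if
\begin{equation}\label{eq:boundary}
 -\ip{X_j}{E_{j-1}}=\nn{C_j}>0\qquad(1\le j\le d).
\end{equation}
A chain is \emph{complete} if it cannot be extended. For $\cL=\R\Theta$ and
$X_1=-\Theta$, condition \eqref{eq:boundary} is the boundary condition
of~\cite{wzx}.

\begin{proposition}[Facial reduction of the spectral ball]\label{prop:chain}
Every chain has length $d\le\min(k,q-1)$, so complete chains exist.
The matrices $X_1,\dots,X_d$ are linearly independent, and
$\cF=F_j\cap\cL^\perp$ for $0\le j\le d$. The chain is complete if and only
if some $\Phi\in\cF$ has $\no{\cP_d\Phi}<1$. If $d=k$, then $\cF=F_k$.
\end{proposition}
\begin{proof}
Since $\ip{G}{\cdot}=\ip{X_0}{\cdot}$ on $\cL^\perp$, duality gives
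$\cF=F_0\cap\cL^\perp$. By \eqref{eq:boundary}, the maximum of
$\ip{X_j}{\cdot}$ on $F_{j-1}$ is zero and is attained exactly on $F_j$.
Thus $F_{j-1}\cap\cL^\perp=F_j\cap\cL^\perp$. The map $\cP_{j-1}$ annihilates
$X_0,\dots,X_{j-1}$ but not $X_j$, which proves independence. The ranks of
$E_0,\dots,E_d$ are positive and strictly increasing, so $d\le q-1$.
If $d=k$, then $X_1,\dots,X_k$ span $\cL$ and are orthogonal to $F_k$.

The points of $F_d$ with $\no{\cP_d\Phi}<1$ form its relative interior.
If the chain extends, then $\cF\subset F_{d+1}$ contains no such point.
Conversely, suppose $\cL^\perp$ misses the relative interior. By
separation~\cite[Theorem~11.2]{rock}, some $X\in\cL$ has $\ip{X}{\cdot}<0$
there. This functional vanishes on $\cF\ne\emptyset$. It is therefore
nonconstant on $F_d$, with maximum $\ip{X}{E_d}+\nn{\cP_dX}=0$, and $X$
extends the chain.
\end{proof}

Put $r_j=\rank E_j$ and $\cI_j=\{r_{j-1}+1,\dots,r_j\}$. We choose
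orthonormal bases of $\R^m$ and $\R^n$, both written $e_1,e_2,\dots$, in which
\begin{equation}\label{eq:coords}
 C_j=\sum_{i\in\cI_j}\lambda_ie_ie_i^T,\qquad\lambda_i>0,\qquad
 \Lambda_j=\diag(\lambda_i:i\in\cI_j).
\end{equation}
Then $E_j=\diag(I_{r_j},0)$, and $\cP_j$ replaces the first $r_j$ rows and
columns by zeros. Empty blocks are allowed everywhere.

\subsection{The two smoothed paths}
On the spectral unit ball, the pseudo-Huber and Huber regularizers are
\[
 \Omega(\Phi)=\sum_{i=1}^q\Bigl(1-\sqrt{1-\sigma_i(\Phi)^2}\Bigr),
 \qquad \Omega^\hub(\Phi)=\tfrac12\nf\Phi^2 .
\]
A convex function of the singular values that is invariant under permutations
and sign changes is a convex matrix function, and conjugation commutes with
this lifting~\cite{lewis}. Hence both regularizers are $1$-strongly convex,
and
\[
 \Psi(Y):=\max_{\no\Phi\le1}\{\ip Y\Phi-\Omega(\Phi)\}
 =\sum_{i=1}^q\Bigl(\sqrt{1+\sigma_i(Y)^2}-1\Bigr).
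\]
The maximizer is $Z(Y)=\nabla\Psi(Y)=Y(I+Y^TY)^{-1/2}$. Define $\Psi^\hub$
and $Z^\hub$ in the same way from $\Omega^\hub$. A singular value $\sigma$
contributes $\sigma-\frac12+\frac12(1-\sigma)_+^2$ to $\Psi^\hub$. The map
$Z^\hub$ sends $\sigma$ to $\min(\sigma,1)$. It is the Frobenius projection
onto the spectral ball, and so is $1$-Lipschitz.

The smoothing of the nuclear norm at scale $\delta$ is
$\delta\Psi(A/\delta)$~\cite{nesterov}. Let $A_\delta$ minimize it on
$G+\cL$, and put $\Phi_\delta=Z(A_\delta/\delta)$. The center $\bar\Phi$ is
the minimizer of $\Omega$ on $\cF$. The Huber counterparts carry the
superscript $\hub$; the two centers can differ. The \emph{gap} of
$\Phi\in\cB$ is $g(\Phi)=\nn{X_0}-\ip G\Phi\ge0$.

\begin{proposition}[The selected directions]\label{prop:select}
The matrix $A_\delta$ exists, $\Phi_\delta$ is the unique minimizer of
$g+\delta\Omega$ on $\cB$, and $\Phi_\delta\to\bar\Phi$. The same holds for
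Huber smoothing. In the pseudo-Huber case, $A_\delta$ is unique and
$\no{\cP_d\bar\Phi}<1$ for every complete chain. If $d=k$, then
$\bar\Phi=\bar\Phi^\hub=E_k$.
\end{proposition}
\begin{proof}
Existence follows from $\Psi(Y)\ge\nn Y-q$, and stationarity gives
$\Phi_\delta\in\cL^\perp$. The matrix $\Phi_\delta$ maximizes
$\ip{A_\delta}{\cdot}-\delta\Omega$ on the ball, and
$\ip{A_\delta}{\cdot}=\ip G\cdot$ on $\cB$. So it minimizes the strictly
convex function $g+\delta\Omega$ on $\cB$. In particular,
\begin{equation}\label{eq:compare}
 0\le g(\Phi_\delta)\le\delta\{\Omega(\bar\Phi)-\Omega(\Phi_\delta)\},
\end{equation}
and every cluster point minimizes $\Omega$ on $\cF$. This argument applies to
both smoothings. Injectivity of $Z$ gives uniqueness of $A_\delta$.

Choose $\Phi\in\cF$ with $\no{\cP_d\Phi}=1-c<1$. The matrix
$\cP_d((1-s)\bar\Phi+s\Phi)$ has norm at most $1-cs$. As $s$ increases from
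zero, a unit singular value of $\cP_d\bar\Phi$ would lower its term in
$\Omega$ by at least $\sqrt{cs}$, while the terms of singular values below
one change by $O(s)$. Minimality of $\bar\Phi$ excludes this. Finally, both
regularizers are minimized on $F_k$ at $E_k$.
\end{proof}

\section{The spectral mechanism along a chain}\label{sec:structure}
Level $j$ of a chain is governed by the entries of $X_j$ in the rows and
columns $\cI_{j-1}$. We collect them in a curvature, and prove one lemma for
vanishing curvature and one for use when all curvatures are positive.

The Huber analysis needs a slightly more general object. A \emph{chain with
a free end} is either a chain $X_0,\dots,X_h$, or a chain $X_0,\dots,X_{h-1}$
followed by an arbitrary $X_h\in\cL$. In both cases $C_h=\cP_{h-1}X_h$.
For $1\le j\le h$ and $i\in\cI_{j-1}$, let $a_i\in\R^m$ and $b_i\in\R^n$ be
the $i$th column and the transposed $i$th row of $X_j$, with their first
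$r_{j-1}$ entries replaced by zeros. For $Q\in\R^{m\times n}$ put
\begin{align}
 S_j&=-\sum_{i\in\cI_{j-1}}\frac{a_ib_i^T}{\lambda_i},\qquad
 \Gamma_Q(x,y)=\|x\|^2+\|y\|^2-2x^TQy,\label{eq:S}\\
 \kappa_j(Q)&=\sum_{\substack{i,l\in\cI_{j-1}\\ i<l}}
   \frac{((X_j)_{il}-(X_j)_{li})^2}{\lambda_i+\lambda_l}
   +\sum_{i\in\cI_{j-1}}\frac{\Gamma_Q(a_i,b_i)}{\lambda_i}.\label{eq:kappa}
\end{align}
Thus $\kappa_j(Q)=\kappa_j(0)+2\ip{S_j}{Q}$. If $\no Q\le1$, the quadratic
form $\Gamma_Q$ on $\R^m\times\R^n$ is positive semidefinite, and
$\kappa_j(Q)\ge0$.

For a chain of length $k$, the \emph{curvatures} and \emph{residual blocks}
are
\begin{equation}\label{eq:curv}
 \kappa_j=\kappa_j(E_k),\qquad D_j=\cP_kS_j\qquad(1\le j\le k).
\end{equation}
A chain is \emph{regular} if it has length $k$ and every $\kappa_j$ is
positive. For $k=1$ and $X_1=-\Theta$, these are the quantities $\kappa_v$
and $\widehat D$ of~\cite{wzx}, where $\kappa_v>0$ is shown to be equivalent
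to uniqueness of the minimizer.

\subsection{How a small gap propagates}
Fix a chain with a free end and an optimal direction $Q\in\cF$. Let $E_*$ be
the partial isometry obtained from $Q$ by keeping only its unit singular
values. For $\Phi\in\cB$ define the deficits
\[
 \epsilon_j=\sum_{i\le r_j}(1-\Phi_{ii}),\qquad
 \gamma_j=\epsilon_{j-1}+|\ip{C_j}{Q-\Phi}|,\qquad
 \epsilon_*=\ip{E_*}{Q-\Phi}.
\]
Here $\epsilon_{-1}=0$, the deficit $\epsilon_j$ is defined whenever
$X_0,\dots,X_j$ is a chain, and $\gamma_j$ is defined for $0\le j\le h$.
Parts (a) and (b) below are Sturm's estimate~\cite{sturm} for the spectral
ball.

\begin{lemma}[Deficit bounds]\label{lem:deficit}
The following hold uniformly for $\Phi\in\cB$, with $g=g(\Phi)$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] If $X_0,\dots,X_j$ is a chain, then $\epsilon_j\asymp\gamma_j$ and
$\nf{(\id-\cP_j)(\Phi-Q)}\le2\sqrt{\epsilon_j}$.
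\item[(b)] $\gamma_j^{2^j}\lesssim g$ for $0\le j\le h$.
\item[(c)] If $\kappa_j(Q)=0$ for some $1\le j\le h$, then
$\gamma_h^{2^h}\lesssim g\,\epsilon_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the first $r_j$ rows and columns of $Q$ are those of $E_j$. Hence
$\ip{C_j}{Q-\Phi}=\sum_{i\in\cI_j}\lambda_i(1-\Phi_{ii})$, which gives
$\epsilon_j\asymp\gamma_j$. For the norm bound, sum
$\|\Phi e_i-e_i\|^2\le2(1-\Phi_{ii})$ and the corresponding inequality for
$\Phi^T$ over $i\le r_j$.

We have $\gamma_0=g$. For $j\ge1$, the constraint $\ip{X_j}{\Phi-Q}=0$ reads
\begin{equation}\label{eq:constraint}
 \ip{C_j}{Q-\Phi}=\ip{X_j}{(\id-\cP_{j-1})(\Phi-Q)}.
\end{equation}
All deficits are bounded, so (a) gives
$\gamma_j^2\lesssim\epsilon_{j-1}\lesssim\gamma_{j-1}$. This proves (b).

For (c), write $E_*=\sum_lu_lv_l^T$ with orthonormal singular pairs
$(u_l,v_l)$ that include $(e_i,e_i)$ for $i\le r_{j-1}$. These pairs span the
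kernel of $\Gamma_Q$, and $\sum_l\Gamma_\Phi(u_l,v_l)=2\epsilon_*$.
Consequently $g\lesssim\epsilon_{j-1}\le\epsilon_*$, and
$\Gamma_\Phi\lesssim\epsilon_*$ at each fixed vector of that kernel.
The hypothesis $\kappa_j(Q)=0$ says that $X_j$ is symmetric on
$\cI_{j-1}\times\cI_{j-1}$ and that every $(a_i,b_i)$ with $i\in\cI_{j-1}$
lies in the kernel.

In \eqref{eq:constraint}, split $\id-\cP_{j-1}$ into $\id-\cP_{j-2}$ and
$\cP_{j-2}-\cP_{j-1}$. The first part contributes
$O(\sqrt{\epsilon_{j-2}})$, and nothing if $j=1$. The second contributes
\[
 \sum_{i,l\in\cI_{j-1}}(X_j)_{il}(\Phi-Q)_{il}
 +\sum_{i\in\cI_{j-1}}(a_i^T\Phi e_i+e_i^T\Phi b_i).
\]
Apply the Cauchy--Schwarz inequality for $\Gamma_\Phi$, pairing $(e_i,e_i)$
first with $(e_l,e_l)$ and then with $(a_i,b_i)$. This yields
\[
 |(\Phi-Q)_{il}+(\Phi-Q)_{li}|\le2\epsilon_{j-1},\qquad
 |a_i^T\Phi e_i+e_i^T\Phi b_i|^2
 \le2\epsilon_{j-1}\Gamma_\Phi(a_i,b_i)\lesssim\epsilon_{j-1}\epsilon_* .
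\]
By the symmetry of $X_j$ on $\cI_{j-1}\times\cI_{j-1}$, we obtain
$\gamma_j^2\lesssim\epsilon_{j-2}+\epsilon_{j-1}\epsilon_*$. Raise this to
the power $2^{j-1}$ and use (a), (b), and
$\gamma_i^2\lesssim\gamma_{i-1}$:
\[
 \gamma_h^{2^h}\lesssim\gamma_j^{2^j}\lesssim g^2+g\,\epsilon_*
 \lesssim g\,\epsilon_* .\qedhere
\]
\end{proof}

\subsection{Separating the spectral scales}
Now let $X_0,\dots,X_k$ be a chain with a free end. For $u>0$ and
$z\in(0,\infty)^k$, put $z_0=1$ and
\begin{equation}\label{eq:Y}
 Y(u,z)=\sum_{j=0}^kz_ju^{1-2^{k-j}}X_j,\qquad
 w_j=\frac{z_j^2}{z_{j-1}},\qquad S(z)=\sum_{j=1}^kw_jS_j .
\end{equation}
With these powers of $u$, the second-order effects of all $k$ levels have the
same size.

\begin{lemma}[Graded normal form]\label{lem:normal}
For small $u>0$, locally uniformly in $z$, there are orthogonal matrices
$U=I+O(u)$ and $V=I+O(u)$ with
\[
 U^TY(u,z)V=\diag(H,0)+B,\qquad B=\cP_{k-1}B .
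\]
The block $H$ is symmetric positive definite of order $r_{k-1}$, and
\begin{align}
 H^{-1}&=O(u),\qquad B=z_kC_k+u\,\cP_{k-1}S(z)+O(u^2),\label{eq:B}\\
 \tr H&=u^{1-2^k}\nn{X_0}+z_k\ip{X_k}{E_{k-1}}
   +\frac u2\sum_{j=1}^kw_j\kappa_j(E_{k-1})+O(u^2).\label{eq:trH}
\end{align}
Each $O(u^p)$ is $u^p$ times a function of $(u,z)$ that is real analytic near
$\{0\}\times(0,\infty)^k$.
\end{lemma}
Appendix~\ref{app:normal} proves the lemma by splitting off the clusters
$\cI_0,\dots,\cI_{k-1}$ in turn. The removal of $\cI_{j-1}$ adds $uw_jS_j$ to
the remaining block.

\section{The pseudo-Huber bias classification for all data}\label{sec:ph}
We now combine the two lemmas to obtain the main result.

\paragraph{Where the exponents come from.}
The following calculation only motivates the scaling. For a regular chain,
write $A/\delta=\sum_jy_jX_j$ with $y_0=1/\delta$. Level $j$ raises $\Psi$ by
about $\kappa_jy_j^2/(2y_{j-1})$, and smoothing the last cluster adds a
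multiple of $1/y_k$. If all these terms have a common size $t$, then
$y_k\asymp t^{-1}$, $y_{k-1}\asymp t^{-3}$, and so on up to
$y_0\asymp t^{-N}$. The residual block of $A/\delta$ is about
$\sum_j(y_j^2/y_{j-1})D_j$, which has size $t$ unless its terms cancel.

For a regular chain, put $\beta=\frac12\tr\Lambda_k^{-1}$ and $c_0=1$, and
define
\begin{equation}\label{eq:constants}
 \tau=\Biggl[\Bigl(\frac{\beta}{2^k}\Bigr)^{2^k}
   \prod_{j=1}^k\Bigl(\frac{\kappa_j}{2^j}\Bigr)^{2^{j-1}}\Biggr]^{1/N},
 \qquad c_j=\Bigl(\frac{2^j\tau c_{j-1}}{\kappa_j}\Bigr)^{1/2},
 \qquad D=\sum_{j=1}^k\frac{2^j}{\kappa_j}D_j .
\end{equation}

\begin{theorem}[Classification with $k$ constraints]\label{thm:PH}
Let $\dim\cL=k\ge1$ and $G\notin\cL$. Fix any complete chain, and let
$d\le k$ be its length.
\begin{enumerate}
\item[(i)] In all cases,
$\nf{\Phi_\delta-\bar\Phi}=O(\delta^{1/(2^{d+1}-1)})$.
\item[(ii)] If the chain is regular, then $A_\delta$ and $\Phi_\delta$ are
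convergent power series in $t=\delta^{1/N}$ for small $t$, and for a fixed
matrix $M$,
\begin{align}
 A_\delta&=X_0+\sum_{j=1}^k(c_j+O(t))\,t^{2^{k+1}-2^{k+1-j}}X_j,
 \label{eq:Aexp}\\
 \Phi_\delta&=\bar\Phi+\tau D\,t+Mt^2+O(t^3).\label{eq:Pexp}
\end{align}
If $D=0$, then $M\ne0$. Hence
\[
 \nf{\Phi_\delta-\bar\Phi}\sim
 \begin{cases}
 \tau\nf D\,\delta^{1/N},&D\ne0,\\
 \nf M\,\delta^{2/N},&D=0 .
 \end{cases}
\]
\item[(iii)] If the chain is not regular, then
$\nf{\Phi_\delta-\bar\Phi}=O(\delta^{1/(N-2)})$.
\end{enumerate}
Either all complete chains of the data are regular or none is.
\end{theorem}
\begin{proof}
We evaluate the deficits at $\Phi=\Phi_\delta$ and $Q=\bar\Phi$. Put $r=r_d$
and $v=\sqrt{\epsilon_d}$. By Proposition~\ref{prop:select}, $E_*=E_d$.
Thus $\epsilon_*=v^2$, and $v$ does not depend on the complete chain.

\emph{Motion along the optimal set.}
We claim that
\begin{equation}\label{eq:key}
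 g(\Phi_\delta)\lesssim\delta v,\qquad \nf{\Phi_\delta-\bar\Phi}\lesssim v .
\end{equation}
Write $\Omega=\Otop+\Olow$, where $\Otop$ contains the terms of the $r$
largest singular values. As a function of the singular values, $\Otop$ is a
maximum of convex sums over $r$-element subsets. It is therefore convex on
the ball. It equals $r$ on $\cF$. Since the sum of the $r$ largest singular
values of $\Phi_\delta$ is at least $\ip{E_d}{\Phi_\delta}$,
\begin{equation}\label{eq:top}
 \sum_{i\le r}(1-\sigma_i(\Phi_\delta))\le v^2,\qquad
 r-\Otop(\Phi_\delta)=\sum_{i\le r}\sqrt{1-\sigma_i(\Phi_\delta)^2}
 \le\sqrt{2r}\,v .
\end{equation}
Let $\eta=1-\no{\cP_d\bar\Phi}>0$. Near $\bar\Phi$, the function $\Olow$ is
the sum of $1-\sqrt{1-x}$ over an isolated cluster of eigenvalues $x<1$ of
$\Phi^T\Phi$. It is therefore analytic on a full neighborhood of $\bar\Phi$
in $\R^{m\times n}$.

Let $\mathcal T=\cL^\perp\cap\operatorname{range}\cP_d$, and decompose
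\[
 \Phi_\delta-\bar\Phi=T+R,\qquad T\in\mathcal T,\quad
 R\in\cL^\perp\cap\mathcal T^\perp .
\]
Both parts tend to zero. The map $\id-\cP_d$ annihilates $T$ and is injective
on $\cL^\perp\cap\mathcal T^\perp$, so Lemma~\ref{lem:deficit}(a) gives
$\nf R\lesssim v$. Every $\bar\Phi+T'$ with $T'\in\mathcal T$ and
$\nf{T'}\le\eta$ lies in $\cF$. On $\cF$, the function $\Olow=\Omega-r$ is
$1$-strongly convex and minimal at $\bar\Phi$. Therefore
\begin{equation}\label{eq:low}
 \Olow(\bar\Phi+T)\ge\Olow(\bar\Phi),\qquad
 \ip{\nabla\Olow(\bar\Phi+T)}{T}\ge\nf T^2 .
\end{equation}
The first inequality gives
$\Olow(\bar\Phi)-\Olow(\Phi_\delta)\lesssim\nf R\lesssim v$. Together with
\eqref{eq:top} and \eqref{eq:compare}, this proves the first half of
\eqref{eq:key}.

If $T\ne0$, put $\Phi'=\bar\Phi-\eta T/\nf T\in\cF$. Moving from
$\Phi_\delta$ toward $\Phi'$ does not increase $g$. By optimality of
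$\Phi_\delta$, it cannot decrease $\Omega$. Convexity of $\Otop$ and
differentiability of $\Olow$ now give
\[
 \begin{aligned}
 0&\le r-\Otop(\Phi_\delta)+\ip{\nabla\Olow(\Phi_\delta)}{\Phi'-\Phi_\delta}\\
  &=-\Bigl(1+\frac{\eta}{\nf T}\Bigr)\ip{\nabla\Olow(\bar\Phi+T)}{T}+O(v)
  \le-\eta\nf T+O(v).
 \end{aligned}
\]
Hence $\nf T\lesssim v$, and \eqref{eq:key} is proved.

\emph{The upper bounds.}
Lemma~\ref{lem:deficit}(a),(b) and \eqref{eq:key} give
$v^{2^{d+1}}\lesssim\delta v$. Thus
\begin{equation}\label{eq:v}
 v\lesssim\delta^{1/(2^{d+1}-1)},
\end{equation}
which proves (i). If $d<k$, then $2^{d+1}-1\le2^k-1\le N-2$. If $d=k$ and
some $\kappa_j$ vanishes, Lemma~\ref{lem:deficit}(c) gives
$v^{2^{k+1}}\lesssim\delta v^3$. In both cases
$v\lesssim\delta^{1/(N-2)}$, which proves (iii).

\emph{The scaled objective of a regular chain.}
Put $\delta=t^N$ and $u=t^2$, so that
\[
 \delta\,t^{-1}Y(t^2,z)=X_0+\sum_{j=1}^kz_jt^{2^{k+1}-2^{k+1-j}}X_j .
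\]
For $t>0$, the vector $z$ is an affine coordinate on $G+\cL$. In the rest of
the proof, $O(t^p)$ denotes $t^p$ times an analytic function. Apply
Lemma~\ref{lem:normal}, and then split $B=z_k(C_k+O(t^2))$ once more by
Lemma~\ref{lem:split}. With new orthogonal factors $U,V=I+O(t^2)$, we get
\[
 U^TYV=\diag(\widehat H,0)+B',\qquad \widehat H=\diag(H,H'),\qquad
 B'=\cP_kB'=t^2\sum_{j}w_jD_j+O(t^4).
\]
Here $H'=z_k\Lambda_k+O(t^2)$ is symmetric, with
$\tr H'=z_k\nn{C_k}+t^2\ip{S(z)}{E_k-E_{k-1}}+O(t^4)$. When this is added to
\eqref{eq:trH}, the terms $z_k\nn{C_k}$ and $z_k\ip{X_k}{E_{k-1}}$ cancel by
\eqref{eq:boundary}. Hence
\[
 \tr\widehat H=t^{1-N}\nn{X_0}+\frac{t^2}2\sum_j\kappa_jw_j+O(t^4),\qquad
 \widehat H^{-1}=\diag(0,z_k^{-1}\Lambda_k^{-1})+O(t^2).
\]
For $s>0$ we have $\sqrt{1+s^2}=s+\chi(1/s)$, where
$\chi(x)=x/(1+\sqrt{1+x^2})=x/2+O(x^3)$ is analytic. Therefore
\[
 \Psi(Y/t)=t^{-1}\tr\widehat H-r+\tr\chi(t\widehat H^{-1})+\Psi(B'/t)
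 =\delta^{-1}\nn{X_0}-r+tJ(t,z),
\]
where $J$ extends analytically through $t=0$ and
\begin{equation}\label{eq:J}
 J(t,z)=\sum_{j=1}^k\frac{\kappa_jz_j^2}{2z_{j-1}}+\frac\beta{z_k}
 +\frac t2\Bigl\lVert\sum_{j=1}^kw_jD_j\Bigr\rVert_F^2+O(t^2).
\end{equation}

\emph{The critical point.}
The equations $\nabla_zJ(0,z)=0$ are
\[
 \kappa_{j+1}w_{j+1}=2\kappa_jw_j\quad(j<k),\qquad \kappa_kw_k=\beta/z_k .
\]
At $z=c$ we have $\kappa_jw_j=2^j\tau$, so the first $k-1$ equations hold.
So does the last, because the definition of $\tau$ gives
$c_k^{2^k}=\prod_jw_j^{2^{j-1}}=(2^{-k}\beta/\tau)^{2^k}$. The Hessian of
$J(0,\cdot)$ at $c$ is the form
\[
 \xi\longmapsto\sum_{j=1}^k\frac{\kappa_j}{c_{j-1}}
   \Bigl(\xi_j-\frac{c_j}{c_{j-1}}\xi_{j-1}\Bigr)^2
   +\frac{2\beta}{c_k^3}\xi_k^2,\qquad \xi_0=0,
\]
which is positive definite. The analytic implicit function theorem gives an
analytic branch of critical points $z(t)$ with $z(0)=c$. For small $t>0$,
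convexity of $\Psi$ makes this critical point the minimizer. This proves
\eqref{eq:Aexp}.

\emph{The direction.}
In the same coordinates,
\[
 Z(Y/t)=U\Bigl[\diag\bigl((I+t^2\widehat H^{-2})^{-1/2},0\bigr)+Z(B'/t)\Bigr]V^T
 =E_k+t\sum_jw_jD_j+O(t^2).
\]
Substituting $z=z(t)$ proves analyticity and \eqref{eq:Pexp}. The formula
also shows that
\[
 1-\sigma_r(\Phi_\delta)\sim\tfrac12c_k^{-2}\no{\Lambda_k^{-1}}^2\,t^2 .
\]
Since $\sigma_r(\bar\Phi)=1$, the left side is at most
$\nf{\Phi_\delta-\bar\Phi}$. So $D$ and $M$ cannot both vanish. By
\eqref{eq:top}, we also have $v\gtrsim\delta^{1/N}$. A complete chain that is
not regular would give $v\lesssim\delta^{1/(N-2)}$, so the same data have no
such chain.
\end{proof}

We may therefore speak of regular \emph{data}. For $k=1$, the constants are
$c_1=(\beta/\kappa_1)^{1/3}$ and $\tau D=c_1^2D_1$, and \eqref{eq:J} gives
$z'(0)=-2c_1^3\nf{D_1}^2/(3\kappa_1)$. These agree with the coefficients
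in~\cite[Theorem~4.1]{wzx}. For $k\ge2$, the test for the slow rate involves
the curvatures as well as the residual blocks, through the weights
$2^j/\kappa_j$.

\begin{example}[Both regular rates for every $k$]\label{ex:two}
Index the coordinates of $\R^{k+2}$ by $0,\dots,k,*$. Take $G=e_0e_0^T$, and
let $\cL$ be spanned by
\[
 X_j=e_je_j^T-e_{j-1}e_{j-1}^T+e_{j-1}e_*^T+e_*e_{j-1}^T\qquad(1\le j\le k).
\]
The feasible matrix $\sum_{i=0}^ke_ie_i^T$ certifies that $X_0=G$ is a
minimizer. The $X_j$ form a chain with $C_j=e_je_j^T$, $\kappa_j=2$, and
$D_j=-e_*e_*^T$. Hence $\nf D=2^k-1$, and the bias has order $\delta^{1/N}$.
For $k=2$ this is \eqref{eq:plane}, with $\tau=1/4$ and $c_1=c_2=1/2$.

Now drop the coordinate $*$ and use the rank-one normals
\[
 X_j=(e_{j-1}+e_j)(e_j-e_{j-1})^T\qquad(1\le j\le k).
\]
Again $X_0=G$ and $C_j=e_je_j^T$. Here $\kappa_j=4$ and $\cP_k=0$, so $D=0$
and the bias has order $\delta^{2/N}$.
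\end{example}

\section{When the pseudo-Huber bounds are attained}\label{sec:sharp}
Parts (i) and (iii) of Theorem~\ref{thm:PH} are upper bounds. We show that
their exponents cannot be raised, and then replace the number of constraints
by the matrix size.

\begin{theorem}[Sharpness]\label{thm:sharp}
For all $k\ge1$ and $0\le d\le k$, there are data with a complete chain of
length $d$ and $\nf{\Phi_\delta-\bar\Phi}\asymp\delta^{1/(2^{d+1}-1)}$.
For every $k\ge1$, there are nonregular data with
$\nf{\Phi_\delta-\bar\Phi}\asymp\delta^{1/(N-2)}$.
\end{theorem}
\begin{proof}
Consider first $\cL=\R\Theta$ with
\begin{equation}\label{eq:line}
 G=\begin{pmatrix}1&0&0\\0&0&0\end{pmatrix},\qquad
 \Theta=\begin{pmatrix}-1/2&1&0\\0&0&1\end{pmatrix}.
\end{equation}
The optimal directions have rows $(1,0,0)$ and $(0,s,1/2)$ with $s^2\le3/4$.
Thus the chain $X_0=G$ is complete, and both centers have $s=0$. Write
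$A_\delta/\delta=G/\delta+y\Theta$. The $(2,3)$ entry of $\Phi_\delta$ is
$y/\sqrt{1+y^2}$ and tends to $1/2$, so $y\to1/\sqrt3$. The $(1,2)$ entry is
then asymptotic to $\delta/\sqrt3$. This settles $k=1$, $d=0$, and also the
second assertion for $k=1$.

Example~\ref{ex:two} settles $d=k$. To raise $k$ while keeping $d$, append a
zero row and column to the data, and add the matrix unit at the new corner to
$\cL$. The chain remains complete by Proposition~\ref{prop:chain}. Since
$\Psi$ is additive over diagonal blocks, the new multiplier is zero and the
bias is unchanged. Appendix~\ref{app:examples} proves the second assertion
for $k\ge2$.
\end{proof}

\begin{corollary}[The worst case for square matrices]\label{cor:size}
For $m=n\ge2$ and any number of constraints,
$\nf{\Phi_\delta-\bar\Phi}=O(\delta^{2/(2^n-1)})$. This order is attained
with $n-1$ rank-one normals.
\end{corollary}
\begin{proof}
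A complete chain has length $d\le n-1$. If $d\le n-2$, apply
Theorem~\ref{thm:PH}(i). If $d=n-1$, each $\cI_j$ is a singleton and
$\bar\Phi=I$ in the coordinates \eqref{eq:coords}. The matrix
$\cP_{d-1}(\Phi_\delta-I)$ is supported on one diagonal entry, so
Lemma~\ref{lem:deficit} gives
\[
 \nf{\Phi_\delta-I}\le2\sqrt{\epsilon_{d-1}}+\epsilon_d
 \lesssim g(\Phi_\delta)^{2^{1-n}} .
\]
By \eqref{eq:key} and \eqref{eq:v},
$g(\Phi_\delta)\lesssim\delta^{2^n/(2^n-1)}$. This proves the bound. The
second family in Example~\ref{ex:two}, with $k=n-1$, attains it.
\end{proof}
A single rank-one normal keeps the exponent at $2/3$ at every boundary
minimum~\cite[Corollary~5.2]{wzx}. Several rank-one normals can thus produce
the slowest recovery that the size of a square matrix permits.

\section{Recovery by Huber smoothing and by extrapolation}\label{sec:huber}
On a line, both remedies proposed in~\cite{wzx} restore a linear error.
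We determine what they achieve with $k$ constraints.

\subsection{The sharp Huber exponent}
Unlike $\bar\Phi$, the Huber center can lie on the relative boundary of
$\cF$. The point $\Phi'$ used to prove \eqref{eq:key} is then unavailable,
and motion along $\cF$ can dominate the bias.

\begin{theorem}[Huber bias with $k$ constraints]\label{thm:huber}
For all data with $\dim\cL=k$,
\[
 \nf{\Phi_\delta^\hub-\bar\Phi^\hub}=O(\delta^{1/(N-2)}).
\]
For regular data the bias has exact order $\delta^{1/(2^k-1)}$. For every
$k\ge1$, there are data on which the Huber bias has exact order
$\delta^{1/(N-2)}$ while the pseudo-Huber bias is $O(\delta^{1/(2^k-1)})$.
\end{theorem}
\begin{proof}
Write $Q=\bar\Phi^\hub$, $\Phi=\Phi_\delta^\hub$, and $\varrho=\nf{\Phi-Q}$.
Take a complete chain of length $d$, and put $h=\min(d+1,k)$.

\emph{A multiplier for the center.}
We construct a chain with a free end $X_0,\dots,X_h$ such that
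\begin{equation}\label{eq:Q}
 Q=E_{h-1}+\bar W,\qquad \bar W=Z^\hub(C_h).
\end{equation}
If $d=k$, then $Q=E_k$, and it suffices to scale $X_k$ so that
$\Lambda_k\succeq I$. This preserves the sign of each curvature. If $d<k$,
then $\bar W=\cP_dQ$ minimizes $\frac12\nf W^2$ on the spectral unit ball of
$\operatorname{range}\cP_d$, subject to $E_d+W\in\cL^\perp$. By
Proposition~\ref{prop:chain}, these affine constraints hold at a relative
interior point of the ball. So a Lagrange multiplier
exists~\cite[Theorem~28.2]{rock}: for some $X_h\in\cL$, the matrix $\bar W$
minimizes $\frac12\nf W^2-\ip{X_h}{W}$ on that ball. This is \eqref{eq:Q}.
If $C_h=0$, we take $X_h=0$.

The optimality condition for $\Phi$ gives $\ip{G-\delta\Phi}{Q-\Phi}\le0$.
Since $\bar W$ is the projection of $C_h$ onto the spectral ball, we also have
$\ip{C_h-\bar W}{\bar W-\cP_{h-1}\Phi}\ge0$. Together they yield
\begin{equation}\label{eq:VI}
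 \varrho^2+\frac{g(\Phi)}\delta\le\ip Q{Q-\Phi}
 =\epsilon_{h-1}+\ip{\bar W}{\bar W-\cP_{h-1}\Phi}\le\gamma_h .
\end{equation}

\emph{A short chain or a vanishing curvature.}
If $h<k$, then Lemma~\ref{lem:deficit}(b) and \eqref{eq:VI} give
$\gamma_h^{2^h-1}\lesssim\delta$. Hence $\varrho^{2^{h+1}-2}\lesssim\delta$,
and $2^{h+1}-2<N-2$. If $h=k$ and some $\kappa_j(Q)$ vanishes, use
Lemma~\ref{lem:deficit}(c) with $\epsilon_*\lesssim\varrho$ to obtain
\[
 \varrho^{2^{k+1}-2}\le\gamma_k^{2^k-1}\lesssim\delta\varrho .
\]
In both cases $\varrho\lesssim\delta^{1/(N-2)}$.

\emph{Positive curvatures.}
It remains to treat $h=k$ with every $\kappa_j(Q)>0$, which includes all
regular data. We show that $\varrho\asymp u$, where $\delta=u^{2^k-1}$. This
suffices because $2^k-1\le N-2$. Here $X_k\ne0$, so $C_k\ne0$ and
$X_1,\dots,X_k$ is a basis of $\cL$. Thus $z\mapsto\delta Y(u,z)$ is an affine
parametrization of $G+\cL$.

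Put $Q_s=E_{k-1}+Z^\hub(sC_k)$, so that $Q_1=Q$. In Lemma~\ref{lem:normal},
$H\succeq I$ for small $u$, and so
$\Psi^\hub(Y)=\tr H-r_{k-1}/2+\Psi^\hub(B)$. Since $Z^\hub$ is Lipschitz,
\eqref{eq:B} and \eqref{eq:trH} give
\begin{equation}\label{eq:hubexp}
 \begin{aligned}
 \Psi^\hub(Y)&=\delta^{-1}\nn{X_0}+\varphi(z_k)+uK(z)+O(u^2),\\
 Z^\hub(Y)&=Q_{z_k}+O(u),
 \end{aligned}
\end{equation}
with ordinary remainder bounds that are locally uniform in $z$. Here
\[
 \varphi(s)=s\ip{X_k}{E_{k-1}}+\Psi^\hub(sC_k)-\frac{r_{k-1}}2,\qquad
 K(z)=\frac12\sum_{j=1}^kw_j\kappa_j(Q_{z_k}).
\]
The function $\varphi$ is convex. From $\ip{X_k}Q=0$ we get
$\varphi(1)=-\frac12\nf Q^2$ and, for $s>0$,
\[
 \varphi'(s)=\ip{X_k}{Q_s}
 =\sum_i\sigma_i(C_k)\{\min(s\sigma_i(C_k),1)-\min(\sigma_i(C_k),1)\}.
\]
All terms have the same sign, so
\begin{equation}\label{eq:slope}
 |\ip{X_k}{Q_s}|\asymp\nf{Q_s-Q}.
\end{equation}
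The positive minimizers of $\varphi$ are therefore the $s$ with $Q_s=Q$. They
form a closed interval that contains $1$ and is bounded away from zero. For
$z_k$ in this interval, $K(z)=\frac12\sum_j\kappa_j(Q)z_j^2/z_{j-1}>0$.
A bound on $K$ gives $z_j^2\lesssim z_{j-1}$. This bounds all coordinates
above, starting from $z_0=1$, and away from zero, starting from $z_k$.
So $K$ has a nonempty compact set of minimizers there. By
Lemma~\ref{lem:local}, $\Psi^\hub(Y(u,\cdot))$ has minimizers $z=z(u)$ that
approach this set.

At these points, $\Phi=Q_{z_k}+O(u)$ and $\ip{X_k}\Phi=0$. Hence
\eqref{eq:slope} gives $\varrho\lesssim u$. On the other hand,
\[
 \Psi^\hub(Y)=\delta^{-1}\ip G\Phi-\tfrac12\nf\Phi^2
 \le\delta^{-1}\nn{X_0}-\tfrac12\nf\Phi^2 .
\]
Comparison with \eqref{eq:hubexp} gives
$\frac12(\nf Q^2-\nf\Phi^2)\ge uK(z)+O(u^2)\gtrsim u$, and so
$\varrho\gtrsim u$.

\emph{Sharpness.}
For $k=1$, use \eqref{eq:line}. Under Huber smoothing $y\to1/2$, and the
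$(1,2)$ entry of $\Phi$ is asymptotic to $\delta/2$.
Appendix~\ref{app:examples} treats $k\ge2$.
\end{proof}
With two constraints, then, the Huber bias can have order $\delta^{1/5}$ on
data whose pseudo-Huber bias is $O(\delta^{1/3})$. Each bias is measured from
the limit of its own path.

\subsection{Extrapolating the pseudo-Huber path}
The convergent series permits Richardson extrapolation~\cite{bach}, followed
by the radial repair of~\cite[Corollary~6.4]{wzx}.

\begin{corollary}[Extrapolation with $p$ scales]\label{cor:extrap}
Let the data be regular. Fix distinct $\zeta_1,\dots,\zeta_p>0$, and let the
weights $\omega_i$ solve $\sum_i\omega_i=1$ and $\sum_i\omega_i\zeta_i^l=0$
for $1\le l<p$. Put $R_\delta=\sum_i\omega_i\Phi_{\zeta_i^N\delta}$. Then
$R_\delta/\max(1,\no{R_\delta})$ lies in $\cB$ and differs from $\bar\Phi$ by
$O(\delta^{p/N})$.
\end{corollary}
\begin{proof}
The weights solve a nonsingular Vandermonde system and cancel the powers
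$t,\dots,t^{p-1}$ in Theorem~\ref{thm:PH}(ii). Thus $R_\delta\in\cL^\perp$
and $R_\delta=\bar\Phi+O(t^p)$. The normalizing factor is $1+O(t^p)$.
\end{proof}
On regular data, $N$ scales give a linear error. For $k\ge2$, three scales
already give a larger exponent than Huber smoothing.

\section{Concluding remarks}
With $k$ linear constraints, the worst-case bias exponent is $1/(2^{k+1}-1)$
for pseudo-Huber smoothing and $1/(2^{k+1}-3)$ for Huber smoothing. The
factor of three that separates them on a line tends to one as $k$ grows.
The pseudo-Huber worst case occurs exactly for regular data with $D\ne0$, and
any one complete chain decides this.

For nonregular data, our bounds are sharp over the class, but we have not
found the exact order for each instance. The constants are not uniform in the
data. We also leave open the worst-case exponents of the other smoothing
profiles considered in~\cite{wzx}.

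\appendix
\section{Construction of the graded normal form}\label{app:normal}
We begin with a single splitting. Along a line, its coefficients are computed
in~\cite[Appendix~A]{wzx}; we need analytic dependence on the whole
perturbation.

\begin{lemma}[Splitting one cluster]\label{lem:split}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_r)\succ0$, and partition a small
rectangular matrix $\Delta$ so that $\Delta_{11}$ is $r\times r$. There are
orthogonal $U,V$, analytic in $\Delta$ and equal to the identity at
$\Delta=0$, with $U^T(\diag(\Lambda,0)+\Delta)V=\diag(H,B)$. The block $H$ is
symmetric, and
\[
 \begin{aligned}
 B&=\Delta_{22}-\Delta_{21}\Lambda^{-1}\Delta_{12}+O(\nf\Delta^3),\\
 \tr H&=\tr(\Lambda+\Delta_{11})
  +\frac12\sum_{i<l\le r}\frac{(\Delta_{il}-\Delta_{li})^2}{\lambda_i+\lambda_l}\\
  &\quad+\tfrac12\nf{\Delta_{21}\Lambda^{-1/2}}^2
  +\tfrac12\nf{\Lambda^{-1/2}\Delta_{12}}^2+O(\nf\Delta^3).
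 \end{aligned}
\]
In the sum, $\Delta_{il}$ denotes a scalar entry of the block $\Delta_{11}$.
\end{lemma}
\begin{proof}
Put
\[
 U_1=\exp\begin{pmatrix}0&-L^T\\L&0\end{pmatrix},\qquad
 V=\exp\begin{pmatrix}0&-R\\R^T&0\end{pmatrix}.
\]
To first order in $(L,R,\Delta)$, the off-diagonal blocks of
$U_1^T(\diag(\Lambda,0)+\Delta)V$ are $\Delta_{21}-L\Lambda$ and
$\Delta_{12}-\Lambda R$. By the analytic implicit function theorem, they
vanish for analytic $L=\Delta_{21}\Lambda^{-1}+O(\nf\Delta^2)$ and
$R=\Lambda^{-1}\Delta_{12}+O(\nf\Delta^2)$. Up to cubic terms, the diagonal
blocks are
\[
 \begin{aligned}
 A&=\Lambda+\Delta_{11}+L^T\Delta_{21}+\Delta_{12}R^T
    -\tfrac12L^TL\Lambda-\tfrac12\Lambda RR^T,\\
 B&=\Delta_{22}+L\Lambda R-L\Delta_{12}-\Delta_{21}R .
 \end{aligned}
\]
Substitution gives the formula for $B$. It also shows that $\tr A$ equals the
stated expression for $\tr H$ without the sum over $i<l$.

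The polar decomposition $A=e^\Xi H$, with $\Xi$ skew-symmetric and small, is
analytic near $A=\Lambda$. Taking skew parts gives
$\Xi\Lambda+\Lambda\Xi=\Delta_{11}-\Delta_{11}^T+O(\nf\Delta^2)$. Since
$\tr(\Xi H)=0$,
\[
 \tr H=\tr A-\tfrac12\tr(\Xi^2\Lambda)+O(\nf\Delta^3)
 =\tr A+\frac12\sum_{i<l}(\lambda_i+\lambda_l)\Xi_{il}^2+O(\nf\Delta^3).
\]
This supplies the missing sum. Take $U=U_1\diag(e^\Xi,I)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
All remainders have the analytic meaning stated in the lemma. The
coefficients $y_j=z_ju^{1-2^{k-j}}$ satisfy, for $0\le j<k$,
\begin{equation}\label{eq:ratios}
 \frac1{y_j}=O(u),\qquad \frac1{y_{j+1}}=O(1),\qquad
 \frac{y_{j+1}}{y_j}=O(u),\qquad \frac{y_{j+1}^2}{y_j}=uw_{j+1}.
\end{equation}
We pad lower blocks with zeros to size $m\times n$. We show by induction
that, after the clusters $\cI_0,\dots,\cI_{j-1}$ have been split off, the
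lower block is
\begin{equation}\label{eq:induct}
 B_j=\cP_{j-1}\Bigl(Y+u\sum_{i=1}^jw_iS_i+O(u^2)\Bigr).
\end{equation}
This holds for $B_0=Y$. Suppose it holds for some $j<k$. Since $\cP_{j-1}$
annihilates $X_0,\dots,X_{j-1}$, relations \eqref{eq:ratios} give
\[
 B_j=y_j(C_j+\Delta),\qquad
 \Delta=\frac{y_{j+1}}{y_j}\bigl(\cP_{j-1}X_{j+1}+O(u)\bigr)=O(u).
\]
Apply Lemma~\ref{lem:split} with $\Lambda=\Lambda_j$ to the rows and columns
after the first $r_{j-1}$, and multiply by $y_j$. The orthogonal factors are
$I+O(u)$. Each quadratic term becomes $uw_{j+1}$ times its value at
$\cP_{j-1}X_{j+1}$, up to $O(u^2)$. Each cubic remainder becomes
$y_{j+1}^3/y_j^2=O(u^2)$ times an analytic function. By \eqref{eq:S} and
\eqref{eq:kappa}, the two new blocks satisfy
\[
 \begin{aligned}
 B_{j+1}&=\cP_jB_j+uw_{j+1}S_{j+1}+O(u^2),\qquad
 H_j=y_j(\Lambda_j+O(u)),\\
 \tr H_j&=\ip{B_j}{E_j-E_{j-1}}+\tfrac12uw_{j+1}\kappa_{j+1}(0)+O(u^2).
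 \end{aligned}
\]
As $S_{j+1}=\cP_jS_{j+1}$, this proves \eqref{eq:induct} for $j+1$.

Put $B=B_k$ and $H=\diag(H_0,\dots,H_{k-1})$. Then $H\succ0$ for small $u>0$,
and \eqref{eq:B} holds. For $i>j$, the matrix $S_i$ vanishes in the rows
$\cI_j$. Hence
$\ip{B_j}{E_j-E_{j-1}}=\ip{Y+uS(z)}{E_j-E_{j-1}}+O(u^2)$, and summation gives
\[
 \tr H=\ip{Y}{E_{k-1}}
 +\frac u2\sum_{j=1}^kw_j\{\kappa_j(0)+2\ip{S_j}{E_{k-1}}\}+O(u^2).
\]
Finally, $\ip{X_0}{E_{k-1}}=\nn{X_0}$, and $\ip{X_j}{E_{k-1}}=0$ for
$1\le j<k$ because $E_{k-1}\in F_j$. This is \eqref{eq:trH}.
\end{proof}

\section{Localization and the degenerate examples}\label{app:examples}
\subsection{Locating minimizers from an expansion}
The following is a local form of a standard selection principle;
see~\cite{attouch}.

\begin{lemma}[Localization]\label{lem:local}
Let $f_u$, $u>0$, be convex functions on $\R^k$. Suppose that, up to an
additive constant depending on $u$, $f_u=\varphi+uK+o(u)$ uniformly on
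compact subsets of an open set $\mathcal O$, where $\varphi$ and $K$ are
continuous on $\mathcal O$. Let $\mathcal Z$ be the set of points that
minimize $K$ among the minimizers of $\varphi$ on $\mathcal O$. If
$\mathcal Z$ is nonempty and compact, then for small $u$ the function $f_u$
has a global minimizer $z_u$ with $\operatorname{dist}(z_u,\mathcal Z)\to0$.
\end{lemma}
\begin{proof}
Let $z_u$ minimize $f_u$ on a compact neighborhood of $\mathcal Z$ in
$\mathcal O$, and fix $z^*\in\mathcal Z$. Then
\[
 0\le\varphi(z_u)-\varphi(z^*)\le u\{K(z^*)-K(z_u)\}+o(u).
\]
So every cluster point of $z_u$ belongs to $\mathcal Z$. For small $u$, the
point $z_u$ is interior to the neighborhood, and convexity makes it a global
minimizer.
\end{proof}

\subsection{A family with a vanishing curvature}
Let $k\ge2$ and $\theta\in\{0,\frac12\}$. For $y=(y_0,\dots,y_k)$, define the
symmetric block diagonal matrix
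\[
 A(y)=\Bigl(y_0-\sum_{j=1}^ky_j-\theta^2y_k\Bigr)
 \oplus\begin{pmatrix}y_0&y_1\\y_1&y_k\end{pmatrix}
 \oplus\bigoplus_{j=2}^k\begin{pmatrix}y_{j-1}&y_j\\y_j&0\end{pmatrix}
 \oplus(\theta y_k).
\]
Write $A(y)=\sum_jy_jX_j$. Take $G=X_0$ and
$\cL=\operatorname{span}(X_1,\dots,X_k)$, and put
\[
 Q=(1)\oplus I_2\oplus\bigoplus_{j=2}^k\diag(1,0)\oplus(\theta).
\]
Then $\ip{A(y)}Q=2y_0$ and $\nn G=2$. So $Q\in\cF$ and $X_0$ is a minimizer.
For $1\le j<k$, the matrix $C_j$ is a diagonal matrix unit and
$\ip{X_j}{E_{j-1}}=-1$. Hence $X_0,\dots,X_{k-1}$ is a chain. The matrix
$C_k$ is diagonal with entries $1$, $\theta$, and zeros, and
$Q=E_{k-1}+C_k$. A matrix $E_{k-1}+W\in F_{k-1}$ is optimal exactly when
$\ip{C_k}W=\nf{C_k}^2$. By Cauchy--Schwarz, $Q=\bar\Phi^\hub$.

If $\theta=0$, then $X_k$ extends the chain, $\bar\Phi=Q$, and
\eqref{eq:kappa} gives $\kappa_1=0$. These data are not regular. If
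$\theta=\frac12$, then $W=\frac56\msign C_k$ gives an optimal direction. The
chain of length $k-1$ is then complete, and Theorem~\ref{thm:PH}(i) bounds
the pseudo-Huber bias by $O(\delta^{1/(2^k-1)})$.

In both calculations below, $\delta=t^{N-2}$ and $y_0=1/\delta$. The other
$y_j$ are positive, with $y_j/y_{j-1}\to0$. The first $2\times2$ block then
has smaller eigenvalue $\xi$, and the block with index $j$ has eigenvalues
$y_{j-1}+\xi_j$ and $-\xi_j$, where
\[
 \xi=y_k-\frac{y_1^2}{y_0}(1+o(1)),\qquad
 \xi_j=\frac{y_j^2}{y_{j-1}}(1+o(1)).
\]
When $\xi>0$, the positive eigenvalues outside the final $1\times1$ block sum
to
\begin{equation}\label{eq:possum}
 2y_0-\theta^2y_k+\sum_{j=2}^k\xi_j .
\end{equation}
All expansions are locally uniform in the scaled variable $z$, and we apply
Lemma~\ref{lem:local} with $\varphi=0$.

\begin{proof}[Completion of the proof of Theorem~\ref{thm:sharp}]
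Take $\theta=0$ and $y_j=z_jt^{1-2^{k+1-j}}$ for $1\le j\le k$, with $z$ in
$\mathcal O=\{z\in(0,\infty)^k:z_k>z_1^2\}$. Then $\xi\sim(z_k-z_1^2)/t$ and
$\xi_j\sim tz_j^2/z_{j-1}$. All other positive eigenvalues are
$\gtrsim t^{-3}$. A large eigenvalue $s$ contributes $s-1+1/(2s)+O(s^{-3})$
to $\Psi$, and $-\xi_j$ contributes $O(t^2)$. By \eqref{eq:possum}, up to a
constant depending on $t$,
\[
 \Psi(A(y))=t\Biggl[\sum_{j=2}^k\frac{z_j^2}{z_{j-1}}
   +\frac1{2(z_k-z_1^2)}\Biggr]+o(t).
\]
On a sublevel set of the bracket, $z_k-z_1^2\gtrsim1$ and
$z_j^2\lesssim z_{j-1}$ for $j\ge2$. Hence $z_k^{2^k}\lesssim z_1^2<z_k$.
This bounds $z_k$, then $z_1$, and then every coordinate from above. The
bound $z_k\gtrsim1$ keeps every coordinate away from zero. The sublevel sets
are therefore compact in $\mathcal O$, and Lemma~\ref{lem:local} keeps the
minimizer in a compact subset of $\mathcal O$. So the symmetric matrix
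$\Phi_\delta$ has the eigenvalue $-\xi_k/\sqrt{1+\xi_k^2}$ with
$\xi_k\asymp t$, whereas $\bar\Phi=Q\succeq0$. Thus
$\nf{\Phi_\delta-\bar\Phi}\gtrsim t$, which matches
Theorem~\ref{thm:PH}(iii).
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:huber}]
Take $\theta=\frac12$ and
\[
 y_j=z_jt^{2-2^{k+1-j}}\quad(1\le j<k),\qquad y_k=1+tz_k,\qquad
 z\in\mathcal O=(0,\infty)^{k-1}\times\R .
\]
Now $\xi=1+t(z_k-z_1^2)+o(t)$ and $\xi_k\sim t^2/z_{k-1}$, while
$\xi_j\sim t^2z_j^2/z_{j-1}$ for $2\le j<k$. Outside the final block, all
positive eigenvalues other than $\xi$ exceed one. Each $-\xi_j$ contributes
$O(t^4)$ to $\Psi^\hub$. The final block contributes $y_k^2/8$, which
combines with the term $-y_k/4$ in \eqref{eq:possum} to give
$(t^2z_k^2-1)/8$. Hence, up to a constant depending on $t$,
\[
 \Psi^\hub(A(y))=t^2\Biggl[\sum_{j=2}^{k-1}\frac{z_j^2}{z_{j-1}}
  +\frac1{z_{k-1}}+\frac{(z_1^2-z_k)_+^2}2+\frac{z_k^2}8\Biggr]+o(t^2).
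\]
A bound on the bracket bounds $|z_k|$, then $z_1$, and then
$z_2,\dots,z_{k-1}$. It also keeps $z_{k-1},\dots,z_1$ away from zero. So the
sublevel sets are compact in $\mathcal O$. Stationarity in $z_k$ gives
$z_k=\frac45z_1^2>0$ at every minimizer of the bracket. By
Lemma~\ref{lem:local}, the smoothed problem has minimizers with
$z_k\gtrsim1$. The last diagonal entry of $\Phi_\delta^\hub-Q$ equals
$tz_k/2$, so $\nf{\Phi_\delta^\hub-\bar\Phi^\hub}\gtrsim\delta^{1/(N-2)}$.
\end{proof}

\end{document}
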